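# MYOPIC PLAY IN THE TWO-TYPE BANDIT PROBLEM WITH A CHANGING SUPPLY OF ARMS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Each of $K$ arms yields observations from one of two known distributions, and is called good or bad accordingly. The prior on the types is an exchangeable law reweighted arm by arm. For two arms, exactly one of them good, Feldman proved that the myopic procedure, which always takes an arm most likely to be good, minimizes the expected number of observations on bad arms. We show that this procedure remains exactly optimal, for every $K$ and every horizon, when new arms become available during the experiment. The arrivals may follow any timetable, or any monotone rule depending on the unordered values observed. The procedure is also optimal when a fixed timetable moves among pools of arms which may merge but never split. In both cases it stochastically maximizes the total reward, provided the reward from a good arm is stochastically larger than that from a bad one. Two converses are given. Any other prior, if no arm is surely at least as good as another, has a reweighting under which one late arrival can defeat myopic play. Any other fixed timetable, if it always offers at least two arms, defeats it for some distributions, independent prior and horizon.

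**1. Introduction.** Suppose that treatments for a disease are of two kinds, with known cure rates, and that the kind of a given treatment is unknown. Patients are treated one at a time. A few treatments are on hand at the start, and others will be released on given dates, or after a given number of failures. What is to come affects the worth of what can be learned now, so one would expect it to affect the present choice. We shall see that for a large class of priors it need not.

Let $P_1\ne P_0$ be probability measures on a sample space $(T,\mathfrak B)$. Let $p_1,p_0$ be their densities with respect to $\lambda=P_0+P_1$, chosen so that $p_0+p_1=1$ everywhere. Arm $i$ has an unknown type $\theta_i$, equal to 1 (good) or 0 (bad), and $|\theta|$ is the number of good arms. One arm is observed at each stage, and an observation on a bad arm is a *mistake*. A procedure may use all past choices and observations, and may randomize.

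The *record* $M$ is the multiset of values observed so far, without their order or their arms. We write $|M|$ for its size and $M+t$ for the record with the value $t$ added. All functions of the record are assumed measurable. Our conditions are these.

(i) Given $\theta$, each observation on arm $i$ is a fresh draw from $P_{\theta_i}$.

(ii) For some function $g\ge0$ and some $x\in[0,1]^K$, the prior probability of $\theta$ is proportional to

$$g(|\theta|)\prod_i x_i^{\theta_i}(1-x_i)^{1-\theta_i}.\tag{1}$$

(iii) When the record is $M$, the arm must be chosen from a nonempty set $S(M)$ of *available* arms, and $S(M)\subset S(M+t)$ for all $M,t$.

(iv) Choosing arm $k$ when the record is $M$ earns an unobserved gain $u_{\theta_k}(M)$, and the expected total gain is to be maximized. The functions $u_0,u_1$ vanish for $|M|\ge N$, and for every $M$

$$u_1(M)+\int u_0(M+t)\,dP_1(t)\ \ge\ u_0(M)+\int u_1(M+t)\,dP_0(t).\tag{2}$$

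We also assume, as is automatic for bounded gains, that for every $M$

$$H(M)=\sum_{n\ge0}\int(|u_0|+|u_1|)(M+t_1+\cdots+t_n)\,d\lambda^n<\infty .$$

Condition (ii) covers independent arms, all exchangeable priors, and all priors under which exactly one arm is good or exactly one is bad. Inequality (2) says that a good arm followed by a bad one is worth at least as much as the reverse order. There are two main examples.

(A) *Mistakes.* Take $u_1=0$ and $u_0=-c$, where $c(M)\ge c(M+t)$ and $c(M)=0$ for $|M|\ge N$. This covers the number of mistakes in $N$ stages. It also allows discounting, and termination when a budget consumed by the observations runs out.

(B) *Utility of the final record.* Let $U$ be a function of records of size $N$ which is integrable, for the product of copies of $\lambda$, whenever any of its arguments are held fixed. Suppose that

$$\int U(M+t)\,dP_1(t)\ge\int U(M+t)\,dP_0(t),\qquad |M|=N-1.$$

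Let $u_1(M),u_0(M)$ be these two integrals when $|M|=N-1$, and zero otherwise. Then (2) holds, with equality for $|M|\le N-2$, and the expected total gain is $EU$. If a reward $f(t)$ is stochastically larger under $P_1$ than under $P_0$, we may take for $U$ the indicator that the total reward exceeds any given number.

The posterior is again of the form (1). When $t$ is observed on arm $k$, the only change is that $x_k$ becomes $x_kp_1(t)/[x_kp_1(t)+(1-x_k)p_0(t)]$. Let $\xi_i$ be the current probability that arm $i$ is good. A procedure is *myopic* if it always chooses an available arm with the largest $\xi_i$. By (1), $P[\theta_i=1,\theta_j=0]=x_i(1-x_j)\gamma_{ij}$ for $i\ne j$, with $\gamma_{ij}=\gamma_{ji}\ge0$. Hence

$$\xi_i-\xi_j=(x_i-x_j)\gamma_{ij},\qquad\text{and }\theta_i=\theta_j\text{ almost surely if }\gamma_{ij}=0.\tag{3}$$

The closest earlier results on myopic play all have a constant set of available arms.

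(a) Feldman [6] proved optimality for two arms of which exactly one is good, settling a conjecture of Bradt, Johnson and Karlin [4]. Asymmetric pairs of hypotheses were taken up by Kelley [9] and Keener [8].

(b) Rodman [11] extended Feldman's theorem to two models with many arms. In particular, myopic play is known to maximize the expected number of successes when one arm differs from all the rest (see [10]).

(c) For independent arms, Banks and Sundaram [1] proved optimality under geometric discounting. Katehakis, Ross and Zhao [7] proved it for the expected time until some posterior reaches a threshold.

(d) Nouiehed and Ross [10] conjectured that, when one Bernoulli arm differs from the rest, myopic play stochastically maximizes the number of successes. Chen, Lin and Zhang [5] proved this for two arms, with general distributions and general utilities of the sum.

Arriving arms were treated by Whittle [12], whose index theorem is for independent arms, a time-homogeneous stream of arrivals and geometric discounting. Regret bounds with arriving arms are given in [13].

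Theorem 2.1 shows that myopic procedures are optimal under (i)–(iv). With $S$ constant it contains Feldman's theorem and the statement conjectured in [10]. Its main point, however, is that $S$ may grow in an arbitrary monotone way, with dependent arms and a finite horizon. Section 3 treats infinitely many stages, Section 4 treats merging pools, and Section 5 contains the converses.

**2. Arriving arms, finite case.** The proof is an induction on the number of arms. We differentiate with respect to the weight of one arm, which amounts to assuming that this arm is good. We then show that, in the comparisons which matter, this arm can be deleted. The interchange of two observations and the search for a monotone difference of values come from Feldman [6]. The use of unnormalized weights comes from Rodman [11] (see also [5]).

Until the last step we consider only *regular* problems, in which $p_0,p_1>0$ everywhere and $0<x_i<1$. Put

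$$\ell=p_1/p_0,\qquad L_i=x_i/(1-x_i),\qquad w_L(\theta)=g(|\theta|)\prod_iL_i^{\theta_i}.$$

We call $L_i$ the *level* of arm $i$, and $z=(M,L)$ the *state*. So that arms can be deleted freely, we let the labels be any distinct integers and allow $g\equiv0$. We also allow $S$ to be empty at some records, but consider only states at which it is not. By (iii), all later states then have this property. Procedures are regarded as running forever, with no gain once $|M|\ge N$.

Let $G^\sigma_\theta(z)$ be the expected gain under $\theta$ of a procedure $\sigma$ started at $z$. For an arm $e$, define

$$V^\sigma(z)=\sum_\theta w_L(\theta)G_\theta^\sigma(z),\qquad V_e^\sigma(z)=\sum_{\theta:\,\theta_e=1}w_L(\theta)G_\theta^\sigma(z).$$

Thus $V_e^\sigma$ evaluates the same procedure on the assumption that $e$ is good. Both quantities vanish for $|M|\ge N$, which starts each backward induction on $|M|$ below.

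Write $k\sigma$ for the procedure which observes $k$ and then starts $\sigma$ from the state reached. Let $z^{k,t}$ be obtained from $z$ by adding $t$ to $M$ and multiplying $L_k$ by $\ell(t)$. Since $dP_{\theta_k}=\ell^{\theta_k}dP_0$,

$$V^{k\sigma}(z)=\sum_\theta w_L(\theta)u_{\theta_k}(M)+\int V^\sigma(z^{k,t})\,dP_0(t).\tag{4}$$

The same holds for $V_e$, with the sum restricted to $\theta_e=1$. Iterating (4) gives a principle which we use without further mention. Suppose two procedures agree up to a stopping time and then continue as $\sigma$ and $\sigma'$. If $V^\sigma\le V^{\sigma'}$ at every state where this can occur, their values are in the same order. The same is true of $V_e$.

The *rank* of arm $i$ is the pair $(L_i,i)$, and ranks are ordered lexicographically. The *leader* is the available arm of highest rank, and $*$ denotes the procedure which always observes the leader. A *bar* is a pair $b\in(0,\infty)\times\mathbb Z$. Given a bar, an arm is *high* if it is available and its rank exceeds $b$.

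For an available arm $j$, let $bj*$ be the following procedure. As long as some arm other than $j$ is high, observe the highest ranking such arm. When there is none, observe $j$, and from then on follow $*$. The statement to be proved by induction is

$\mathrm H_K$: *in every regular problem with $K$ arms, $V^{j*}\le V^{bj*}$ at every state at which $j$ is available and has rank at most $b$.*

In words, a compulsory observation on $j$ is best put off until the arms above the bar have been dealt with.

LEMMA 2.1. *If $e$ and $j$ are distinct available arms, then $V_e^{je*}\le V_e^{ej*}$.*

PROOF. Both orders are permitted by (iii). Under any $\theta$ they give the same distribution to the state after two observations, so only the first two gains need be compared. Let $\theta_e=1$. If $\theta_j=1$ the expected gains are equal, and if $\theta_j=0$ the required inequality is (2). ∎

LEMMA 2.2. (a) *If $k$ has the greatest level among the available arms, then $V^{k*}=V^*$.*

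(b) *Let $j$ be available at $z$, and let $z(s)$ be $z$ with $L_j$ replaced by $s$. If $\sigma$ is $*$, $j*$ or $bj*$, then*

$$V^\sigma(z(s_2))-V^\sigma(z(s_1))=\int_{s_1}^{s_2}V_j^\sigma(z(s))\,\frac{ds}{s},\qquad 0<s_1<s_2.\tag{5}$$

PROOF. (a) We show at the same time, by backward induction, that $V^*$ is unchanged when the levels of the available arms are permuted. Suppose this holds at the records $M+t$. The function $g$ depends only on $|\theta|$, and $S(M)\subset S(M+t)$. So by (4), permuting the levels within $S(M)$ permutes the numbers $V^{k*}$, $k\in S(M)$, in the same way. Available arms of equal level therefore have equal $V^{k*}$, and both assertions follow at $M$.

(b) Suppose (5) holds for a procedure $\sigma$ at all states with records $M+t$. We claim that it holds at $M$ for $k\sigma$, for any fixed available $k$.

The sum in (4) has the form $\alpha+\beta s$, and its part with $\theta_j=1$ is $\beta s$, as (5) requires. For each $t$ the integrand in (4) satisfies (5) by assumption. When $k=j$ we use here that $ds/s$ is invariant under $s\mapsto s\ell(t)$. We may integrate over $t$ by Fubini's theorem, because $|G^\sigma_\theta|\le H$ and

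$$\int H(M+t)(1+\ell(t))\,dP_0(t)\le H(M).$$

This proves the claim.

Now take $\sigma=*$ and use backward induction. If $j$ is the only available arm, the claim applies directly. Otherwise let $k$ be the highest ranking available arm other than $j$. The leader at $z(s)$ is $k$ for $s<L_k$ and $j$ for $s>L_k$, and by (a) we have $V^*=V^{k*}=V^{j*}$ at $s=L_k$. So (5) holds on $(0,L_k]$ and on $[L_k,\infty)$, and hence everywhere.

The claim then gives (5) for $j*$. Finally, at a given state $bj*$ is either $j*$ or $k(bj*)$ for some $k\ne j$, and neither the alternative nor $k$ depends on $s$. One more backward induction completes the proof. ∎

The next lemma deals with the arrivals. Its first step is the least action argument known from chip-firing games and abelian networks [2], [3].

LEMMA 2.3. *Let $e,j$ be distinct available arms, both of rank at most $b$. Let $\tilde V$ refer to the problem in which $e$ is deleted from the list of arms and from every $S(M)$, and $g(m)$ is replaced by $g(m+1)$. Then*

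$$V_e^{bj*}-V_e^{j*}=L_e\,(\tilde V^{bj*}-\tilde V^{j*}).\tag{6}$$

PROOF. Draw in advance an infinite sequence of observations for each arm, and run all procedures on these sequences. The state is then determined by the vector $n=(n_i)$ of the numbers of further observations taken on the arms. Call arm $i$ *due* at $n$ if it is high there, or if $i=j$ and $n_j=0$. Each of $j*$ and $bj*$ observes a due arm whenever there is one. Say that a procedure *rests* at the first vector it reaches at which no arm is due.

If $i$ is due at $n$, and if $n\le n'$ coordinatewise with $n_i=n_i'$, then $i$ is due at $n'$. Indeed its level is the same, and it stays available by (iii).

Suppose one of the two procedures rests at $n'$. Until the other rests, its vector cannot leave the set $\{n\le n'\}$, since the arm by which it left would be due at $n'$. It therefore rests at some $n''\le n'$, and by symmetry $n''=n'$. Thus either neither procedure rests, or both rest at the same vector. In the second case both then follow $*$, from the same state and with the same unused observations. In either case, the difference of their total gains is the difference of the gains earned before resting.

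Before resting, $e$ is never due and is never observed. Deleting $e$ changes neither the choices made in this period nor the time of resting. So the difference of total gains is the same random variable in the original and the reduced problem. For $\theta_e=1$, the weight $w_L(\theta)$ is $L_e$ times the corresponding weight in the reduced problem. Taking expectations and summing gives (6). ∎

LEMMA 2.4. *Assume $\mathrm H_{K-1}$. In a regular problem with $K$ arms, if $e$ and $j$ are distinct available arms, then*

$$V_e^{j*}\le V_e^*\le V_e^{e*}.\tag{7}$$

PROOF. Suppose (7) holds at all larger records. Then

$$V_e^{j*}\le V_e^{je*}\le V_e^{ej*}\le V_e^{e*}.\tag{8}$$

The first step uses the right half of (7) after one observation, the second is Lemma 2.1, and the third uses the left half of (7) after one observation. If $e$ is the leader, the right half of (7) is an equality. If not, it follows from (8) with the leader in place of $j$.

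For the left half, let $b$ be the higher of the ranks of $e$ and $j$. By Lemma 2.3 and $\mathrm H_{K-1}$,

$$V_e^{j*}\le V_e^{bj*}.$$

The procedure $bj*$ agrees with $*$ until no arm is high, and then continues as $j*$. At that state neither $e$ nor $j$ has been observed, so the leader is whichever of them has rank $b$. If it is $j$, the continuations $j*$ and $*$ coincide. If it is $e$, then $V_e^{j*}\le V_e^{e*}=V_e^*$ there. This follows from (8) if the state is the present one, and from the inductive assumption if it is a later one. Hence $V_e^{bj*}\le V_e^*$. ∎

THEOREM 2.1. *Under conditions* (i)–(iv), *every myopic procedure is optimal.*

PROOF. We first prove $\mathrm H_K$. For $K=1$ the procedures $j*$ and $bj*$ are the same. Assume $\mathrm H_{K-1}$, and let $j$ be available. Apply Lemmas 2.1 and 2.4 with $j$ as the arm assumed good. For every other available arm $k$ they give

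$$V_j^{kj*}\le V_j^{jk*}\le V_j^{j*}.$$

Since $bj*$ is either $j*$ or $k(bj*)$ with $k\ne j$, backward induction yields $V_j^{bj*}\le V_j^{j*}$, whatever the rank of $j$. Also $V_j^*\le V_j^{j*}$, by Lemma 2.4 if another arm is available and trivially otherwise. It follows from (5) that the functions

$$\Delta(s)=V^*(z(s))-V^{j*}(z(s)),\qquad \Delta_b(s)=V^{bj*}(z(s))-V^{j*}(z(s))$$

are nonincreasing. For large $s$ the leader is $j$, and $\Delta(s)=0$. Therefore

$$\Delta(s)\ge0\qquad\text{for all }s>0.\tag{9}$$

Let $s_0$ be the first coordinate of $b$. Started at $z(s_0)$, the procedure $bj*$ always observes an available arm of greatest level. By Lemma 2.2(a) and backward induction, its value there is $V^*$. So for $s\le s_0$,

$$\Delta_b(s)\ge\Delta_b(s_0)=\Delta(s_0)\ge0.$$

This proves $\mathrm H_K$, and with it (9), for every $K$.

Inequality (9) says that $V^*=\max_kV^{k*}$ at every state, the maximum being over available arms. By (4) and backward induction, no procedure has a value greater than $V^*$. In view of Lemma 2.2(a), every available arm with the greatest $x_k$ is an optimal first choice in a regular problem.

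Now consider a general problem, at a record $M$. For $0<\varepsilon<\frac12$ and $a=0,1$, put

$$P_a^\varepsilon=(1-\varepsilon)P_a+\varepsilon P_{1-a},\qquad u_a^\varepsilon=(1-\varepsilon)u_a+\varepsilon u_{1-a},\qquad x_i^\varepsilon=\varepsilon+(1-2\varepsilon)x_i.$$

The new problem is regular, and $\lambda$ and the order of the $x_i$ are unchanged. On expanding, one finds that the difference between the two sides of (2) is multiplied by $1-2\varepsilon$, so (iv) still holds.

The expected gain of any fixed procedure, summed against the weights (1), changes by at most $C\varepsilon H(M)$, where $C$ depends only on $g,K,N$. The same bound applies to the supremum over procedures with a given first choice. Letting $\varepsilon\to0$, we see that an available arm $k$ with the greatest $x_k$ is an optimal first choice in general.

Finally let $k'$ be any myopic choice. By (3), either $x_{k'}=x_k$, or $\theta_{k'}=\theta_k$ almost surely. In the second case the two arms give the same gain and the same joint distribution of the next record and posterior. So $k'$ is also an optimal first choice. The theorem follows by backward induction. ∎

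A myopic procedure makes no use of $N$ or of future arrivals. Consequently, if the arrival times are random and independent of the types and of the arms' sequences of observations, it does as well as any procedure which is told those times in advance.

**3. Arriving arms, infinite case.** Let the available sets be fixed in advance, $S_1\subset S_2\subset\cdots$, and let sampling continue forever. A mistake is *avoidable* if a good arm is available when it is made. The risk of a procedure is its expected total number of avoidable mistakes. As in [6], finiteness will follow from

$$\rho=\int(p_0p_1)^{1/2}\,d\lambda<1.$$

THEOREM 3.1. *Under* (i) *and* (ii), *with a fixed increasing timetable, every myopic procedure has minimum risk. If $0<x_i<1$ for all $i$, and $L_i=x_i/(1-x_i)$, then whatever the timetable this risk is at most*

$$\frac{2(K-1)}{1-\rho}\,\max_{i,j}\,(L_j/L_i)^{1/2}.\tag{10}$$

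PROOF. The number of stages $n\le N$ at which $S_n$ contains no good arm does not depend on the procedure. So by Theorem 2.1 and example (A), a myopic procedure minimizes the expected number of avoidable mistakes in $N$ stages. Monotone convergence gives the first assertion.

For the bound it is enough to consider a procedure which always takes an available arm of greatest current odds. Fix $\theta$. If no good arm ever becomes available, no mistake is avoidable. Otherwise let $e$ be a good arm which becomes available first, and let $j$ be a bad arm.

Let $A_n$ be the product of $p_1/p_0$ over the first $n$ observations in the sequence for $j$. Let $B_m$ be the product of $p_0/p_1$ over the first $m$ observations in the sequence for $e$. Then $EA_n^{1/2}=\rho^n$, and $B_m$ is a nonnegative supermartingale with $B_0=1$. Hence $B=\sup_mB_m$ satisfies $P[B\ge v]\le1/v$, which gives $EB^{1/2}\le2$.

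The $(n+1)$st observation on $j$ can be an avoidable mistake only if $L_jA_nB\ge L_e$. By independence and Markov's inequality, this event has probability at most $2(L_j/L_e)^{1/2}\rho^n$. Summing over $n\ge0$ and over $j$, and averaging over $\theta$, gives (10). ∎

**4. Merging pools.** We now allow arms to be withdrawn and to return. Replace (iii) by

(iii)′ At stage $n$ the arm is chosen from a fixed nonempty set $S_n$, and for $m<n$ either $S_m\subset S_n$ or $S_m\cap S_n=\emptyset$.

For example, several clinics may each test their own list of treatments, taking patients in any fixed order and sharing their results, while the lists are enlarged and combined from time to time.

THEOREM 4.1. *Under* (i), (ii) *and* (iii)′, *every myopic procedure maximizes $EU$ for every utility $U$ as in* (B). *In particular it minimizes the expected number of mistakes in $N$ stages.*

PROOF. We use induction on $N$, the case $N=1$ being clear. Let $*$ choose the available arm with the greatest pair $(x_i,i)$. After the first observation we face a problem of the same kind with $N-1$ stages. So $k*$ is best among the procedures which begin with $k$, and any myopic continuation does equally well. As at the end of the proof of Theorem 2.1, it suffices to show that the value of $k*$, for $k\in S_1$, is greatest when $x_k$ is greatest.

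Call stage $n$ *inner* if $S_1\subset S_n$, and *outer* otherwise. The sets offered at inner stages meet one another, so by (iii)′ they increase with $n$. Moreover,

$$S_m\cap S_n=\emptyset\quad\text{if $m$ is inner, $n$ is outer and }m<n,\tag{11}$$

since otherwise $S_1\subset S_m\subset S_n$.

Run $k*$ on sequences of observations drawn in advance for the arms. By (11), an arm available at an outer stage has previously been observed only at outer stages. Also, an arm available at an inner stage is never observed at a later outer stage. Now $x_i$ depends only on the observations on arm $i$. Hence no choice and no observation is changed if we carry out all the outer stages first and all the inner stages afterwards, each group in its original order. The outer part is the same for every $k\in S_1$, and it involves no arm of $S_1$.

Condition on the outer part, and let $M_0$ be its record. The posterior has the form (1), with $x_i$ unchanged for $i\in S_1$. The inner stages form a problem with an increasing timetable and with utility $U(M_0+\cdot)$, which is again as in (B). In this problem our procedure observes $k$ and then follows $*$. By (3) and Theorem 2.1, it is optimal when $k$ maximizes $x_k$ on $S_1$. Averaging over the outer part completes the induction.

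For the last assertion, choose $D\in\mathfrak B$ with $P_1(D)>P_0(D)$, and let $U$ count the observations in $D$. Then $EU$ equals $NP_1(D)$ minus $P_1(D)-P_0(D)$ times the expected number of mistakes. ∎

**5. The conditions (ii) and (iii)′.** A *reweighting* of a prior $\mu$ is a prior proportional to $\mu(\theta)\prod_iL_i^{\theta_i}$, with all $L_i\in(0,\infty)$. Preliminary observations with positive finite likelihood ratios have exactly this effect. Requiring optimality for all reweightings corresponds to Feldman's requiring it for all values of the prior probability. The class (1) is closed under reweighting. The next theorem shows that, apart from degenerate priors, no larger class with this property will serve in Theorem 2.1.

THEOREM 5.1. *Suppose that $\mu[\theta_i=1,\theta_j=0]>0$ for all $i\ne j$, and that $\mu$ is not of the form* (1). *Then there are a reweighting of $\mu$, Bernoulli distributions $P_0,P_1$, and a timetable $S_1=\{i,j\}$, $S_2=\{i,j,k\}$ for which no myopic procedure minimizes the expected number of mistakes in two stages.*

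PROOF. For $i\ne j$ define the positive function

$$F_{ij}(L)=\sum_{\theta_i=1,\ \theta_j=0}\mu(\theta)\prod_{h\ne i,j}L_h^{\theta_h}.$$

Suppose every ratio $F_{ij}/F_{ji}$ were a constant $c_{ij}$. Comparing coefficients gives $\mu(\theta)=c_{ij}\mu(\theta')$ whenever $(\theta_i,\theta_j)=(1,0)$ and $\theta'$ is $\theta$ with these two coordinates exchanged. Given three arms $i,j,k$, some $\theta$ of positive probability is not constant on them. Moving its exceptional coordinate around the three places gives $c_{ij}c_{jk}c_{ki}=1$. Since also $c_{ij}c_{ji}=1$, we have $c_{ij}=v_i/v_j$ for some positive numbers $v_i$. Then $\mu(\theta)/\prod_iv_i^{\theta_i}$ is invariant under all transpositions, so $\mu$ has the form (1), contrary to assumption.

Hence some $F_{ij}/F_{ji}$ varies with some $L_k$, for fixed values of the remaining variables. Reweight the arms other than $i,j,k$ by those values. Let $a_A$ be the resulting probability that $A$ is the set of good arms among $i,j,k$. The ratio in question is $(a_i+a_{ik}L_k)/(a_j+a_{jk}L_k)$, so

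$$a_ia_{jk}\ne a_ja_{ik}.\tag{12}$$

This relation is preserved when $i,j,k$ are reweighted.

We choose $L_i,L_j,L_k$ so that $\xi_i=\xi_j<\xi_k$. These two requirements read

$$L_i(a_i+a_{ik}L_k)=L_j(a_j+a_{jk}L_k),\qquad L_i(a_i+a_{ij}L_j)<L_k(a_k+a_{jk}L_j).$$

If $a_k>0$, take $L_k=1$ and take $L_i,L_j$ small, in the ratio given by the equation. If $a_k=0$, the hypothesis on $\mu$ forces $a_{ik},a_{jk}>0$. In that case take $L_j=1$ and $L_k$ large. The equation then keeps $L_i$ bounded, so the inequality holds.

Now let the $a_A$ refer to this reweighted prior. We have $a_i+a_{ik}=a_j+a_{jk}$, so (12) implies $a_i\ne a_j$. Say $a_i>a_j$.

Let a good arm succeed with probability $\varepsilon$, and let a bad arm never succeed. After a success the arm observed is known to be good. After a failure, $k$ is still the best choice if $\varepsilon$ is small. So the greatest expected numbers of good choices, beginning with $i$ and with $j$, are respectively

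$$\xi_i+\xi_k+\varepsilon(a_i+a_{ij})\qquad\text{and}\qquad \xi_j+\xi_k+\varepsilon(a_j+a_{ij}).$$

The first is strictly larger. By continuity, beginning with $i$ remains strictly better when $L_j$ is increased slightly. But then $\xi_j>\xi_i$, and every myopic procedure begins with $j$. ∎

THEOREM 5.2. *Let $S_1,\dots,S_N$ be fixed sets, each containing at least two arms, which violate* (iii)′. *Then there are distributions $P_0,P_1$, a prior with independent arms, and an $n\le N$ such that no myopic procedure minimizes the expected number of mistakes in the first $n$ stages.*

PROOF. Let $n$ be the least index for which some $S_m$, $m<n$, meets $S_n$ without being contained in it. Choose $i\in S_m\cap S_n$ and $j\in S_m\setminus S_n$. For $m<q<n$, the set $S_q$ contains both of $i,j$ or neither.

Let an observation reveal the type of its arm with probability $\varepsilon$, and otherwise be blank. Let the arms be independent, with $x_i=\frac12$, $x_j=\frac12+\varepsilon^2$, and all other $x_h=\frac14$. Write $\bar x_q$ for the largest prior probability in $S_q$. Let $I_q(h)$ be the expected increase in the largest probability in $S_q$ on learning $\theta_h$, computed with $x_j=\frac12$.

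Consider a procedure which chooses $h_1,\dots,h_n$ as long as it has seen only blanks, where $x_{h_q}\ge\bar x_q-\varepsilon^2$ for each $q$, and which is myopic once a type has been revealed. Two or more revelations have probability $O(\varepsilon^2)$. So its expected number of good choices is

$$\sum_{q\le n}\bar x_q+\varepsilon\sum_{r<q\le n}I_q(h_r)+O(\varepsilon^2),\tag{13}$$

uniformly over such procedures.

Every nonrandomized myopic procedure is of this kind, with $h_m=j$. Change $h_m$ to $i$. For $m<q<n$ we have $I_q(i)=I_q(j)$ by symmetry. On the other hand $I_n(j)=0$, while

$$I_n(i)=\tfrac12\cdot1+\tfrac12\cdot\tfrac14-\tfrac12=\tfrac18 .$$

The change therefore increases (13) by $\varepsilon/8+O(\varepsilon^2)$, which is positive for small $\varepsilon$. Randomized myopic procedures are mixtures of nonrandomized ones, so they too fall short of the optimum. ∎

Thus, among fixed timetables which always offer at least two arms, (iii)′ is necessary and sufficient for myopic play to minimize expected mistakes for every horizon, every pair of distributions and every prior of the form (1).
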